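\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\BAL}{{\rm BAL}}
\newcommand{\RES}{{\rm RES}}
\newcommand{\rs}{r_{\rm s}^*}
\newcommand{\rd}{r_{\rm d}^*}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Optimal Dynamic Buy-and-Hold Strategies\\ under Bounded Daily Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Kao, Lyuu, and Wong found the best {\it static} algorithm for
buy-and-hold trading over a known horizon of $n$ days with fixed, known
bounds on the daily returns, and asked for a counterpart for {\it dynamic}
algorithms. We give an algorithm for their model that is optimal among all
deterministic and randomized online algorithms. Its exact competitive ratio
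is given by a recurrence that takes $O(n^2)$ arithmetic operations to
evaluate. The ratio is strictly below the static optimum for every $n\ge3$,
and we determine its growth in $n$ up to a bounded additive term. The static
optimum exceeds it by a factor of at most $\ee=2.718\ldots$, and no smaller
constant holds for all horizons and return bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}
An {\it online} trading algorithm must act on each day's price without
knowing the later prices. Competitive analysis \cite{BE} compares its
outcome with that of the best {\it offline} algorithm, which knows all the
prices from the start. If ${\cal B}(\vec p\,)$ and ${\cal A}(\vec p\,)$ are
the (expected) numbers of shares that the two algorithms acquire on a price
sequence $\vec p$, then the {\it competitive ratio} of the online algorithm
$\cal B$ is
\[
\Upsilon_{\cal B}=\sup_{\vec p}\frac{{\cal A}(\vec p\,)}{{\cal B}(\vec p\,)},
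\]
where $\vec p$ ranges over the admissible sequences. The adversary who
chooses $\vec p$ is {\it oblivious} to the random choices of $\cal B$.

We study the {\it buy-and-hold trading problem} of Chen, Kao, Lyuu, and Wong
\cite{CKLW}. One dollar is to be spent on a security within $n\ge2$ days.
On day $i$ the investor learns the price $p_i>0$ of a share and spends any
part of her remaining capital. She may never sell, and on day $n$ she must
spend whatever is left. Thus ${\cal A}(\vec p\,)=1/\min_i p_i$. In the
{\it bounded daily return model}, a sequence is admissible if
\[
p_i/\alpha\le p_{i+1}\le\beta p_i\qquad(1\le i<n),
\]
where $\alpha,\beta>1$ and $n$ are known to the investor. (The model is
stated in \cite{CKLW} in terms of the exchange rates $1/p_i$.)

An algorithm is {\it static} if its (expected) daily investments do not
depend on the prices. An unrestricted online algorithm is called {\it
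dynamic}. Let $\rs$ and $\rd$ be the smallest competitive ratios in these
two classes, with randomization allowed. The main theorem of \cite{CKLW} is
that
\begin{equation}\label{eq:static}
\rs=1+\lambda(n-1),\qquad\mbox{where}\quad
\lambda=\frac{(\alpha-1)(\beta-1)}{\alpha\beta-1},
\end{equation}
and that an essentially unique static algorithm, the {\it balanced strategy}
$\BAL$, attains this ratio. The dynamic case is the first open problem of
that paper.

We solve the dynamic case for all $n\ge2$ and $\alpha,\beta>1$. We prove
that $\rd=R_{n-1}$, where $R_0,R_1,\ldots$ are defined by the recurrence
(\ref{eq:rec}) below. An optimal algorithm, which we call the {\it reserve
strategy}, is as follows. Measure money so that the initial capital is
$R_{n-1}$. When $k$ days remain after the current one and the investor's
capital and shares are together worth $w$, she buys until her shares are
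worth
\[
\min\left\{w,\ \min_{1\le\ell\le k}\frac{w-R_{k-\ell}}{1-\alpha^{-\ell}}\right\}.
\]
The rule does not refer to the lowest price seen so far.

We have no closed form for $R_{n-1}$, but we prove that
\[
1+\frac{\lambda(n-1)}{\ee}\ \le\ \rd\ <\ 1+\lambda(n-1)\qquad(n\ge3).
\]
For fixed $\alpha$ and $\beta$ we also show that $\rd=\kappa n+O(1)$, where
$\kappa<\lambda$ is given by a one-dimensional iteration. So on long horizons
the reserve strategy beats $\BAL$ by a constant factor. This factor
$\lambda/\kappa$ tends to $\ee$ when $\beta\to1$ and $\ln\alpha/\ln\beta\to0$.
Hence the supremum of $\rs/\rd$ over all $n$, $\alpha$, and $\beta$ is
exactly $\ee$.

Earlier, Pye \cite{Pye} considered the irreversible conversion of a divisible
asset when prices move by bounded additive steps and the objective is
minimax regret. He treated both static and sequential policies, the latter by
dynamic programming. El-Yaniv, Fiat, Karp, and Turpin \cite{EFKT} solved
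one-way trading when the prices stay in a fixed interval. We borrow two ideas
from them: a target ratio is defended against a threatened continuation of
the prices, and random trades are replaced by their expectations. Their
algorithm trades as little as the threat allows, whereas ours trades as much
as it allows. In form, our rule resembles portfolio insurance \cite{BP}, in
which the risky holding is a multiple of the excess of wealth over a floor.

After \cite{CKLW}, bounded returns were studied under the name of
interrelated prices by Zhang, Xu, Zheng, and Dong \cite{ZXZD} and by
Schroeder, Dochow, and Schmidt \cite{SDS}. Both papers give search and one-way
trading algorithms that they describe as optimal. We could not consult their
full texts and use none of their results. As we recall them, their trading
amounts come from a linear program solved in advance; in the model above,
Theorem~\ref{thm:compare} shows that no algorithm which fixes its amounts in
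advance is optimal for $n\ge3$. Two-way trading with bounded returns is
treated in \cite{Fung,SKS}.

Section~\ref{sec:general} determines all the situations from which an
investor can still match the offline algorithm. Section~\ref{sec:dynamic}
derives the reserve strategy from this analysis and compares it with the
balanced strategy. Section~\ref{sec:open} lists some open problems.

\section{General analysis of trading positions}\label{sec:general}
Given a randomized algorithm, let a deterministic one invest on each day the
expectation of the amount that the former invests. This expectation depends
only on the prices seen so far, and the expected number of shares is
unchanged on every sequence. We may therefore assume that all algorithms are
deterministic.

We say that the investor {\it wins} if she ends with at least $1/\min_ip_i$
shares. By scaling, the ratio $r$ is achievable if and only if an investor
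with initial capital $r$ can always win.

An investor with $c\ge0$ dollars and $s\ge0$ shares has the {\it position}
$L(y)=c+sy$, which gives her {\it wealth} at each price $y$. A trade at price
$p$ replaces $L$ by a position $L'$ with $L'(p)=L(p)$ whose slope is at least
that of $L$. In particular,
\begin{equation}\label{eq:trade}
L'(y)\le L(y)\qquad(0\le y\le p).
\end{equation}
A {\it state} $(k,p,m,L)$ consists of the number $k\ge0$ of days after today,
today's price $p$, the lowest price $m\le p$ so far, and the position $L$
before today's trade. It is {\it winning} if some strategy wins from it on
all admissible continuations. Thus $(0,p,m,L)$ is winning if and only if
$L(p)\ge p/m$. By changing the size of a share, we may always assume $m=1$;
this does not affect any wealth.

Let $I_k=\{1,\ldots,k\}\cup\{\infty\}$, so that $I_0=\{\infty\}$. We use the
conventions $\alpha^{-\infty}=0$ and $R_{k-\infty}=0$. Let
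\[
q_\ell=\frac{1-\alpha^{-\ell}}{\beta-\alpha^{-\ell}}\in(0,1)
\qquad(\ell=1,2,\ldots,\infty).
\]
These are the weights of binomial pricing \cite{CRR} for the returns $\beta$
and $\alpha^{-\ell}$: every affine function $L$ satisfies
\begin{equation}\label{eq:affine}
L(p)=q_\ell L(\beta p)+(1-q_\ell)L(\alpha^{-\ell}p).
\end{equation}
For $x>0$, define $W_0(x)=x$ and $R_0=1$, and for $k\ge1$,
\begin{equation}\label{eq:rec}
W_k(x)=\max_{\ell\in I_k}
\bigl\{q_\ell W_{k-1}(\beta x)+(1-q_\ell)R_{k-\ell}\bigr\},
\qquad R_k=W_k(1).
\end{equation}
We will see that $W_k(p/m)$ is the least wealth in a winning state.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}
\item Each $W_k$ is convex and strictly increasing, and $W_k(x)\ge x$.
\item $1=R_0<R_1<R_2<\cdots$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1 follows by induction on $k$, with $\ell=\infty$ giving the last
inequality. For Statement 2, note that
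$R_k\ge q_1W_{k-1}(\beta)+(1-q_1)R_{k-1}>R_{k-1}$.
\end{proof}

Call a position $L$ {\it $(k,p)$-safe} if
\[
L(\alpha^{-\ell}p)\ge R_{k-\ell}\qquad\mbox{for all }\ell\in I_k.
\]
Informally, if the price falls as fast as possible for $\ell$ days, enough
wealth is left to start the problem afresh. The condition for $\ell=\infty$
says only that $L(0)\ge0$. For $w\ge R_k$, let
\[
h_k(w)=\min_{\ell\in I_k}\frac{w-R_{k-\ell}}{1-\alpha^{-\ell}},
\qquad
S_{k,p,w}(y)=w+h_k(w)\Bigl(\frac yp-1\Bigr).
\]
By Lemma~\ref{lem:basic}, $0<h_k(w)\le w$, so $S_{k,p,w}$ is a position. For
$x\ge1$ we have $W_k(x)\ge R_k$, and we write
\[
L_{k,x}=S_{k,x,W_k(x)}.
\]

The next lemma collects the elementary properties of safe positions.

\begin{lemma}\label{lem:safe}\
\begin{enumerate}
\item\label{safe1} If $k\ge1$, $L$ is $(k,p)$-safe, and $y\ge p/\alpha$, then
$L$ is $(k-1,y)$-safe and $L(y)\ge R_{k-1}$.
\item\label{safe2} A position $L$ with $L(p)=w\ge R_k$ is $(k,p)$-safe if and
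only if its slope is at most that of $S_{k,p,w}$.
\item\label{safe3} For each $y\in[p/\alpha,\beta p]$, the value $S_{k,p,w}(y)$
is nondecreasing in $w$.
\item\label{safe4} For $k\ge1$ and $x\ge1$,
$L_{k,x}(\beta x)=W_{k-1}(\beta x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement \ref{safe1}. Since $L$ is nondecreasing,
$L(\alpha^{-\ell}y)\ge L(\alpha^{-\ell-1}p)\ge R_{k-1-\ell}$ for
$0\le\ell\le k-1$.

Statement \ref{safe2}. If $L$ has slope $s$, then
$L(\alpha^{-\ell}p)=w-sp(1-\alpha^{-\ell})$. So $L$ is safe exactly when
$sp\le h_k(w)$.

Statement \ref{safe3}. It is enough to check the two endpoints. At
$y=\beta p$ the claim holds because $h_k$ is increasing. At $y=p/\alpha$ the
value is $w-(1-\alpha^{-1})h_k(w)$. This is a maximum of affine functions of
$w$ with slopes $1-(1-\alpha^{-1})/(1-\alpha^{-\ell})\ge0$.

Statement \ref{safe4}. By the definition of $q_\ell$,
\[
S_{k,x,w}(\beta x)=w+(\beta-1)h_k(w)
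=\min_{\ell\in I_k}\frac{w-(1-q_\ell)R_{k-\ell}}{q_\ell}.
\]
For $w=W_k(x)$, each term is at least $W_{k-1}(\beta x)$, with equality when
$\ell$ attains the maximum in (\ref{eq:rec}).
\end{proof}

Recurrence (\ref{eq:rec}) accounts for only a few of the adversary's options.
After a fall it asks merely for the wealth needed to start afresh, although
the price may still be far above its earlier minimum. The next lemma is the
key step. It shows that the omitted requirements hold automatically.

\begin{lemma}\label{lem:key}
For $k\ge1$, $x\ge1$, and $y\in[x/\alpha,\beta x]$, we have
$L_{k,x}(y)\ge W_{k-1}(y)$.
\end{lemma}
\begin{proof}
We use induction on $k$. Write $L=L_{k,x}$. If $k=1$, then $L(0)\ge0$ and
$L(\beta x)=\beta x$, so $L(y)\ge y$ on $[0,\beta x]$.

Let $k\ge2$ and $L'=L_{k-1,\beta x}$. By Lemma~\ref{lem:safe}(\ref{safe4}),
both $L$ and $L'$ take the value $W_{k-1}(\beta x)$ at $\beta x$. Since $L$ is
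$(k,x)$-safe, it is $(k-1,\beta x)$-safe by Lemma~\ref{lem:safe}(\ref{safe1}).
So by Lemma~\ref{lem:safe}(\ref{safe2}) its slope is at most that of $L'$.
Hence $L\ge L'$ to the left of $\beta x$, and the induction hypothesis gives
\[
L(\beta x/\alpha)\ge L'(\beta x/\alpha)\ge W_{k-2}(\beta x/\alpha).
\]
By Lemma~\ref{lem:safe}(\ref{safe1}), $L$ is also $(k-1,x/\alpha)$-safe.
Equation (\ref{eq:affine}) with $p=x/\alpha$ now yields
\[
L(x/\alpha)\ge q_\ell W_{k-2}(\beta x/\alpha)+(1-q_\ell)R_{k-1-\ell}
\qquad\mbox{for all }\ell\in I_{k-1}.
\]
That is, $L(x/\alpha)\ge W_{k-1}(x/\alpha)$. The claimed inequality thus holds
at both ends of $[x/\alpha,\beta x]$. It holds in between because $L$ is
affine and $W_{k-1}$ is convex.
\end{proof}

The next theorem describes all the winning states.

\begin{theorem}\label{thm:win}\
\begin{enumerate}
\item\label{win1} A state $(k,p,m,L)$ is winning if and only if
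\begin{equation}\label{eq:win}
L\mbox{ is $(k,p)$-safe}\qquad\mbox{and}\qquad L(p)\ge W_k(p/m).
\end{equation}
\item\label{win2} In a winning state, the move to $S_{k,p,L(p)}$ is a legal
trade. If $k\ge1$, every state that can follow this trade is winning.
\item\label{win3} If $(k,x,1,L)$ is winning, $k\ge1$, and $L(x)=W_k(x)$, then
every winning strategy trades to $L_{k,x}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on $k$. For $k=0$, every position is safe, $W_0(p/m)=p/m$,
and $h_0(w)=w$, so the theorem holds. Let $k\ge1$, and normalize $m=1$ and
$p=x\ge1$.

Statements \ref{win1} and \ref{win2}. First take a winning strategy, and let
$L'$ be its position after today's trade. Let the price fall by the factor
$\alpha$ on each of the next $\ell$ days, where $1\le\ell\le k$. The state
reached is winning, so by induction and Lemma~\ref{lem:basic} its wealth is
at least $R_{k-\ell}$. All trades on the way occur at prices above
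$\alpha^{-\ell}x$. By (\ref{eq:trade}),
\[
L(\alpha^{-\ell}x)\ge L'(\alpha^{-\ell}x)\ge R_{k-\ell}.
\]
Thus $L$ and $L'$ are $(k,x)$-safe. The next price may instead be $\beta x$,
so by induction
\begin{equation}\label{eq:rise}
L'(\beta x)\ge W_{k-1}(\beta x).
\end{equation}
Applying (\ref{eq:affine}) to $L'$ for every $\ell\in I_k$ gives
$L(x)=L'(x)\ge W_k(x)$. So (\ref{eq:win}) is necessary.

Conversely, assume (\ref{eq:win}). Let $w=L(x)\ge W_k(x)\ge R_k$ and
$S=S_{k,x,w}$. By Lemma~\ref{lem:safe}(\ref{safe2}), $S$ is $(k,x)$-safe and
at least as steep as $L$, so the trade is legal. Let $y\in[x/\alpha,\beta x]$
be the next price. By Lemma~\ref{lem:safe}(\ref{safe1}), $S$ is
$(k-1,y)$-safe and $S(y)\ge R_{k-1}=W_{k-1}(1)$. By
Lemmas~\ref{lem:safe}(\ref{safe3}) and \ref{lem:key},
\[
S(y)\ge L_{k,x}(y)\ge W_{k-1}(y).
\]
The new minimum is $m'=\min\{1,y\}$, and $y/m'$ equals $y$ or $1$. Hence
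$(k-1,y,m',S)$ satisfies (\ref{eq:win}) and is winning by induction.

Statement \ref{win3}. The position $L'$ above agrees with $L_{k,x}$ at $x$.
Since $L'$ is safe, it is at most as steep as $L_{k,x}$. By (\ref{eq:rise})
and Lemma~\ref{lem:safe}(\ref{safe4}), it is at least as steep.
\end{proof}

\section{Optimal dynamic algorithms}\label{sec:dynamic}
We now use Theorem~\ref{thm:win} to find $\rd$ and an algorithm that attains
it. We then estimate $\rd$ and compare it with $\rs$.

\subsection{Deriving an optimal dynamic algorithm}
The {\it reserve strategy} $\RES$ is defined for the initial capital
$R_{n-1}$; for a capital of one dollar, all its amounts are divided by
$R_{n-1}$. On day $i$ it computes its wealth $w$ at the current price and buys
until its shares are worth $h_{n-i}(w)$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\alpha,\beta>1$.
\begin{enumerate}
\item\label{main1} $\RES$ never has to sell or borrow. It is optimal among all
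deterministic and randomized online algorithms, and
$\Upsilon_{\RES}=\rd=R_{n-1}$.
\item\label{main2} On the sequence $p_i=\beta^{i-1}p_1$, every optimal
algorithm makes the same (expected) investments as $\RES$. In particular, the
optimal (expected) investment on the first day is unique.
\item\label{main3} The numbers $R_0,\ldots,R_{n-1}$ can be computed with
$O(n^2)$ arithmetic operations and comparisons. Each trade of $\RES$ then
takes $O(n)$ more.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement \ref{main1}. With capital $r$, the first state is $(n-1,p_1,p_1,L)$,
where $L$ is the constant $r$. By Theorem~\ref{thm:win}(\ref{win1}) and
Lemma~\ref{lem:basic}, it is winning if and only if $r\ge R_{n-1}$. The trades
of $\RES$ are those of Theorem~\ref{thm:win}(\ref{win2}), so they are legal
and $\RES$ wins.

Statement \ref{main2}. Take $p_1=1$ and capital $R_{n-1}$. If the wealth on day
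$i<n$ is $W_{n-i}(\beta^{i-1})$, as it is for $i=1$, then the trade is forced
by Theorem~\ref{thm:win}(\ref{win3}). By Lemma~\ref{lem:safe}(\ref{safe4}), the
next day's wealth is $W_{n-i-1}(\beta^i)$. The statement follows by induction.

Statement \ref{main3}. We tabulate $W_k(\beta^j)$ for $j\ge0$ and
$k+j\le n-1$, in increasing order of $k$. By (\ref{eq:rec}), row $k$ consists
of the values of the upper envelope of $k+1$ lines at the points
$W_{k-1}(\beta^{j+1})$. The slopes $q_\ell$ increase with $\ell$, so the
envelope can be built with a stack in $O(k)$ steps. The points increase with
$j$, so one scan of $O(n)$ steps evaluates it at all of them. Finally,
$h_k(w)$ is a minimum of $k+1$ terms.
\end{proof}

For example, let $\alpha=\beta=2$. For $n=2,3,4$, the recurrence gives
$\rd=\frac43,\frac{14}9,\frac{340}{189}$, while $\rs=\frac43,\frac53,2$. For
$n=3$ and $p_1=1$, $\RES$ starts with $\frac{14}9$ dollars and invests
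$\frac49$. If the price doubles, it invests everything else at once and owns
one share. If the price halves, it invests another $\frac49$ and keeps
$\frac23$ for the last day.

The remaining estimates all follow $\RES$ along the rising sequence of
Statement \ref{main2}. The next lemma records what we need.

\begin{lemma}\label{lem:path}
Fix $k\ge1$. For $0\le i\le k$, let $w_i=W_{k-i}(\beta^i)$ and
$L_i=L_{k-i,\beta^i}$.
\begin{enumerate}
\item\label{path1} $w_0=R_k$, $w_k=\beta^k$, and
$w_{i+1}=L_i(\beta^{i+1})=w_i+(\beta-1)h_{k-i}(w_i)$ for $i<k$.
\item\label{path2} $h_{k-i}(w_i)\le\beta^i\le w_i$.
\item\label{path3} $L_i(\beta^i\alpha^{-\ell})\ge R_{k-i-\ell}$ for
$0\le\ell\le k-i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement \ref{path1} follows from Lemma~\ref{lem:safe}(\ref{safe4}). For
Statement \ref{path2}, run $\RES$ on the $k+1$ prices $1,\beta,\ldots,\beta^k$.
After trading at $\beta^i$ it holds $h_{k-i}(w_i)/\beta^i$ shares. This number
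never decreases and ends at $1$. Also, $w_i\ge\beta^i$ by
Lemma~\ref{lem:basic}. Statement \ref{path3} is the safety of $L_i$ when
$\ell\ge1$, and follows from the monotonicity of $W_{k-i}$ when $\ell=0$.
\end{proof}

\subsection{Long investment horizons}
In this subsection, implied constants depend only on $\alpha$ and $\beta$. For
real $z$, let
\[
\psi(z)=\min_{\ell=1,2,\ldots}\frac{z+\ell}{1-\alpha^{-\ell}}.
\]
The minimum is attained because the terms tend to infinity. Each term has
slope greater than $1$ in $z$, so
\begin{equation}\label{eq:psi}
\psi(z+\delta)\ge\psi(z)+\delta\qquad(\delta\ge0).
\end{equation}
Define
\begin{equation}\label{eq:z}
z_0=0,\qquad z_{i+1}=z_i+1+(\beta-1)\psi(z_i).
\end{equation}
We will use the identity
\begin{equation}\label{eq:lambda}
\frac1\lambda=\frac1{1-\alpha^{-1}}+\frac1{\beta-1}.
\end{equation}

\begin{lemma}\label{lem:kappa}
The sequence $z_i\beta^{-i}$ increases to a finite limit, which we denote by
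$1/\kappa$. Moreover, $\kappa<\lambda$, and there is a constant $C$ with
$0\le\beta^i-\kappa z_i\le C(i+1)$ for all $i$.
\end{lemma}
\begin{proof}
Let $\Delta_i=z_{i+1}-\beta z_i=1+(\beta-1)(\psi(z_i)-z_i)$, so that
$z_i\beta^{-i}=\sum_{j<i}\Delta_j\beta^{-j-1}$.

Let $z\ge0$. Since $1-\alpha^{-\ell}\le\ell(1-\alpha^{-1})$, we have
$\psi(z)\ge z+1/(1-\alpha^{-1})$, with strict inequality if $z>0$. By
(\ref{eq:lambda}), $\Delta_i\ge(\beta-1)/\lambda$, strictly for $i\ge1$. So the
sequence increases, and its limit exceeds $1/\lambda$.

The choice $\ell=\lceil\log_\alpha(z+2)\rceil$ gives
$\psi(z)\le(z+\ell)\frac{z+2}{z+1}\le z+2\ell$. Thus $\Delta_i=O(\ln(z_i+2))$.
It follows that $z_i$ grows at most exponentially, and then that
$\Delta_i=O(i+1)$. Hence the limit is finite, and
$\beta^i-\kappa z_i=\kappa\sum_{j\ge i}\Delta_j\beta^{i-j-1}=O(i+1)$.
\end{proof}

\begin{theorem}\label{thm:slope}
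For fixed $\alpha,\beta>1$, we have $\kappa(n-1)\le\rd\le\kappa(n-1)+O(1)$.
\end{theorem}
\begin{proof}
Let $d_k=R_k-\kappa k$, so that $d_0=1$. We show that $d_k$ is nonnegative and
bounded, using the notation of Lemma~\ref{lem:path}.

Suppose that $k$ is the first index with $d_k<0$. Let $u_i=w_i/\kappa-(k-i)$.
For $1\le\ell\le k-i$ we have $w_i-R_{k-i-\ell}\le\kappa(u_i+\ell)$, and for
$\ell>k-i$ we have $0<w_i\le\kappa(u_i+\ell)$. Hence
$h_{k-i}(w_i)\le\kappa\psi(u_i)$, and Lemma~\ref{lem:path}(\ref{path1}) gives
$u_{i+1}\le u_i+1+(\beta-1)\psi(u_i)$. Since $u_0<z_0$, comparison with
(\ref{eq:z}) gives $u_k<z_k$. Then $\beta^k=\kappa u_k<\kappa z_k$, contrary to
Lemma~\ref{lem:kappa}.

Next let $k\ge1$ and $M=\max_{j<k}d_j>0$, and suppose that $\delta=d_k-M>0$.
This time let $u_i=(w_i-M)/\kappa-(k-i)$, so that $u_0=\delta/\kappa$. Let $j$
be the first index with $h_{k-j}(w_j)=w_j$; it exists because $h_0(w)=w$. For
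$i<j$, the minimum defining $h_{k-i}(w_i)$ is attained at a finite $\ell$, and
$w_i-R_{k-i-\ell}\ge\kappa(u_i+\ell)$. Hence
$u_{i+1}\ge u_i+1+(\beta-1)\psi(u_i)$ for $i<j$. By (\ref{eq:psi}) and
induction, $u_j\ge z_j+\beta^j\delta/\kappa$. By
Lemma~\ref{lem:path}(\ref{path2}),
\[
\beta^j=w_j\ge\kappa z_j+\delta\beta^j+\kappa(k-j).
\]
Lemma~\ref{lem:kappa} now gives $\delta\beta^j+\kappa(k-j)\le C(j+1)$.
Therefore $j\ge(\kappa k-C)/(\kappa+C)$, and
\[
\delta\le C(k+1)\beta^{-(\kappa k-C)/(\kappa+C)}.
\]
The right side is summable over $k$. So the running maximum of $d_k$ is
bounded.
\end{proof}

\subsection{Comparison with the balanced strategy}
We use the following part of the main theorem of Chen et al.

\begin{fact}[see {\cite[Theorem 3.4]{CKLW}}]\label{fact:bal}
The optimal static ratio is given by (\ref{eq:static}). It is attained by the
deterministic static algorithm $\BAL$, which invests a positive amount on every
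day. On a sequence $\vec p$ that falls by the factor $\alpha$ every day,
${\cal A}(\vec p\,)/\BAL(\vec p\,)=\rs$.
\end{fact}

Let $a=\ln\alpha$, $b=\ln\beta$, and $\phi(t)=t-1+\ee^{-t}$. The function
$\phi$ is strictly increasing for $t\ge0$, and $0\le\phi(t)\le t$. By
(\ref{eq:lambda}) and the inequality $\coth u\ge1/u$ for $u>0$,
\begin{equation}\label{eq:coth}
\frac1\lambda=\frac12\coth\frac a2+\frac12\coth\frac b2\ge\frac1a+\frac1b.
\end{equation}

The next lemma expresses a fall of arbitrary size as an average of falls that
last whole numbers of days.

\begin{lemma}\label{lem:round}
Let $0\le i<k$ be integers and $0<t\le\lambda k$. Assume that $bi\le\phi(t)$
or that $bi\le t=\lambda k$. Then there is a random variable $\ell$ with
values in $\{0,\ldots,k-i\}$ such that
\[
\Ex\,\alpha^{-\ell}=\ee^{-t}\qquad\mbox{and}\qquad\lambda(i+\Ex\,\ell)\le t.
\]
\end{lemma}
\begin{proof}
Write $t=ja+t'$ with $j$ an integer and $0\le t'<a$. Let $\nu=1-\ee^{-t}$ and
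$\nu'=1-\ee^{-t'}$. Let $\ell=j+1$ with probability $\nu'/(1-\alpha^{-1})$, and
$\ell=j$ otherwise. Then $\Ex\,\alpha^{-\ell}=\alpha^{-j}(1-\nu')=\ee^{-t}$.
In both cases $bi\le t$, so (\ref{eq:coth}) gives $i+t/a\le t/\lambda\le k$.
Thus $\ell\le\lceil t/a\rceil\le k-i$. This settles the case $t=\lambda k$.

Now let $bi\le\phi(t)=t-\nu$. Since $\nu'\le t'$, $\nu'\le\nu$, and
$1-\alpha^{-1}\le a$,
\[
\Ex\,\ell=\frac{t-t'}a+\frac{\nu'}{1-\alpha^{-1}}
\le\frac{t-\nu'}a+\frac{\nu'}{1-\alpha^{-1}}
\le\frac{t-\nu}a+\frac{\nu}{1-\alpha^{-1}}.
\]
By (\ref{eq:lambda}) and (\ref{eq:coth}),
\[
i+\Ex\,\ell\le(t-\nu)\Bigl(\frac1a+\frac1b\Bigr)+\frac\nu{1-\alpha^{-1}}
\le\frac{t-\nu}\lambda+\frac\nu\lambda=\frac t\lambda.\qedhere
\]
\end{proof}

The next theorem measures how much the investor gains by reacting to prices.

\begin{theorem}\label{thm:compare}
Let $\alpha,\beta>1$.
\begin{enumerate}
\item\label{cmp1} $\rd=\rs$ for $n=2$, and $\rd<\rs$ for every $n\ge3$.
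\item\label{cmp2} $\rs-1\le\ee\,(\rd-1)$ for every $n\ge2$.
\item\label{cmp3} $\lim_{n\to\infty}\rs/\rd=\lambda/\kappa>1$. This limit tends
to $\ee$ as $\beta\to1$ and $\ln\alpha/\ln\beta\to0$. Consequently,
$\sup_{n,\alpha,\beta}\rs/\rd=\ee$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement \ref{cmp1}. For $n=2$, we have $R_1=1+q_1(\beta-1)=1+\lambda$. Let
$n\ge3$, and suppose that $\rd=\rs$, so that $\BAL$ is an optimal dynamic
algorithm. Let $v_1,\ldots,v_n>0$ be its investments for the capital $\rs$. By
Fact~\ref{fact:bal}, $\sum_iv_i\alpha^{i-n}=1$. Run $\BAL$ on the prices
$p_i=\beta^{i-1}$, and let $x=\beta^{n-2}$. By
Theorem~\ref{thm:main}(\ref{main2}), its position after day $n-1$ is
$L=L_{1,x}$. By the definition of $h_1$, either $L(0)=0$ or $L(x/\alpha)=1$.
However, $L(0)=v_n>0$, and
\[
L(x/\alpha)=v_n+\sum_{i<n}v_i\,\frac{\beta^{n-1-i}}{\alpha}
>\sum_{i\le n}v_i\alpha^{i-n}=1,
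\]
where the term $i=1$ makes the inequality strict. This is a contradiction.

Statement \ref{cmp2}. Let $\mu=1/\ee$. We must show $R_k\ge1+\mu\lambda k$ for
all $k$. Suppose that $k\ge1$ is the first index for which this fails. Let
$T=\lambda k$, and use the notation of Lemma~\ref{lem:path}. By the choice of
$k$, we have $R_{k-j}\ge R_k-\mu\lambda j$ for $0\le j\le k$. So
Lemma~\ref{lem:path}(\ref{path3}) gives
\[
L_i(\beta^i\alpha^{-\ell})\ge R_k-\mu\lambda(i+\ell)\qquad(0\le\ell\le k-i).
\]
Since $L_i$ is affine, taking expectations shows that
\begin{equation}\label{eq:floor}
L_i(\beta^i\ee^{-t})\ge R_k-\mu t
\end{equation}
whenever $i$ and $t$ satisfy the hypotheses of Lemma~\ref{lem:round}.

Define $F$ on $[1,\beta^k]$ by $F(x)=L_i(x)-R_k$ for
$\beta^i\le x\le\beta^{i+1}$. By Lemma~\ref{lem:path}, $F$ is continuous and
piecewise linear, $F(1)=0$, and $F(x)\ge x-R_k$. Also $\ee^T\le\beta^k$ by
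(\ref{eq:coth}). Let $\beta^i<x<\beta^{i+1}$, and suppose that either
$\ln x=\phi(t)$ with $0<t\le T$, or $\ln x\le t=T$. Then (\ref{eq:floor})
applies. As $L_i$ is nondecreasing,
\begin{equation}\label{eq:diff}
(1-\ee^{-t})\,xF'(x)=L_i(x)-L_i(x\ee^{-t})\le F(x)+\mu t.
\end{equation}

We integrate (\ref{eq:diff}) in two stages. First let $Z(t)=F(\ee^{\phi(t)})$
for $0\le t\le T$. Since $\phi'(t)=1-\ee^{-t}$, we have $Z'(t)\le Z(t)+\mu t$
at all but finitely many points. With $Z(0)=0$, this gives
\[
Z(T)\le\mu\,\ee^T\int_0^Tt\ee^{-t}\,dt=\mu(\ee^T-1-T).
\]
Next let $Y(u)=F(\ee^u)+\mu T$ for $\phi(T)\le u\le T$. By (\ref{eq:diff}) with
$t=T$, we have $(1-\ee^{-T})Y'(u)\le Y(u)$ at all but finitely many points. The
interval has length $1-\ee^{-T}$, so
\[
Y(T)\le\ee\,Y(\phi(T))=\ee\,(Z(T)+\mu T)\le\ee^T-1.
\]
But $Y(T)\ge\ee^T-R_k+\mu T$. Hence $R_k\ge1+\mu T$, contrary to the choice
of $k$.

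Statement \ref{cmp3}. The first assertion follows from Theorem~\ref{thm:slope}
and Lemma~\ref{lem:kappa}. Statement \ref{cmp2} gives $\rs/\rd\le\ee$, and so
$\lambda/\kappa\le\ee$. When $b\to0$ and $a/b\to0$, we have $a/\lambda\to1$ by
(\ref{eq:lambda}). It therefore suffices to show that
$\liminf a/\kappa\ge\ee$.

Let $G(\tau)=\ee^\tau-1-\tau\ge0$, and define $0=\tau_0<\tau_1<\cdots$ by
$G(\tau_i)=az_i$. For all $\tau$ and $t$,
\[
G(\tau)+t-\ee^\tau(1-\ee^{-t})=G(\tau-t)\ge0.
\]
Taking $t=a\ell$ shows that $a\psi(z_i)\ge\ee^{\tau_i}$. So by (\ref{eq:z}),
$G(\tau_{i+1})-G(\tau_i)\ge(\beta-1)\ee^{\tau_i}$. Since
$\phi'(\tau)=\ee^{-\tau}G'(\tau)$,
\[
\phi(\tau_{i+1})-\phi(\tau_i)\ge(\beta-1)\ee^{\tau_i-\tau_{i+1}}
\ge(\beta-1)(1+\tau_i-\tau_{i+1}).
\]
Summing gives $\phi(\tau_i)+(\beta-1)\tau_i\ge(\beta-1)i\ge bi$. Now fix
$\tau>0$, and let $i=\lceil(\phi(\tau)+(\beta-1)\tau)/b\rceil$. Then
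$\tau_i\ge\tau$, and by Lemma~\ref{lem:kappa},
\[
\frac a\kappa\ge az_i\beta^{-i}
\ge\beta^{-1}G(\tau)\,\ee^{-\phi(\tau)-(\beta-1)\tau}.
\]
The right side does not depend on $\alpha$. As $\beta\to1$ it tends to
$G(\tau)\ee^{-\phi(\tau)}$, which in turn tends to $\ee$ as $\tau\to\infty$.
\end{proof}

\section{Open problems}\label{sec:open}
We have determined the optimal dynamic ratio for a known horizon and fixed
return bounds, together with an algorithm that attains it. Unlike the static
ratio, it is given by a recurrence. We do not know whether $R_{n-1}$ or
$\kappa$ has a closed form, or whether $R_{n-1}$ can be computed with nearly
linearly many operations.

Two changes of the model seem to require new ideas. The first is to let the
return bounds vary from day to day. The proof of Lemma~\ref{lem:key} uses the
fact that a largest rise followed by a largest fall ends at the same price as
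the two moves in the opposite order, and this can then fail. The second,
raised in \cite{CKLW}, is to let the capital arrive as a stream of unknown
length. It would be interesting to know whether the gap between static and
dynamic algorithms is bounded by a constant in either setting.

\end{document}
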